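# Rounds of Hard-Negative Mining in Multi-class to Binary Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers over a very large number $K$ of classes are trained with losses that compare the true class with a few negative classes. These negatives are either sampled once or mined again after each round of training. We determine how many rounds are needed. Consider procedures that access a class of scorers through $R$ rounds of exact minimization, with at most $\kappa+1$ scores in each loss term. Let $\alpha^*$ be the best approximation factor they can guarantee for the top-1 error of the best scorer. We characterize $\alpha^*$ exactly by a linear program on a single example. One minimization per round attains it, and neither surrogate losses nor subexponentially many parallel calls improve it. We show that $\alpha^*$ has order $K^{1/R}/\kappa^2$, up to an additive $O(\log 2\kappa)$. For binary reductions it is therefore $\Theta(K^{1/R})$, and with one round it is exactly $K-1$. Finally, when $(\log K)/R$ has a positive finite limit, we find the exact limit of $\alpha^*$. It is given by an entropy minimization that plays the role of a channel capacity.

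## 1 Introduction

In text categorization, retrieval and recommendation, the number of classes often rules out any loss that involves all of them at once. A common remedy is to learn one scoring function from comparisons between the true class and a few negatives. Joshi, Amini, Partalas, Iutzeler and Maximov [1] take this to its limit. They subsample the examples, draw the negatives uniformly, and solve a single binary problem. Their bounds concern the fraction of classes that outrank the true one, while their experiments report top-1 performance. The two losses can differ by a factor $K-1$.

A second family of methods chooses negatives that the current model finds hard [2, 3], often by alternating between mining and retraining [4]. Retraining is sequential and expensive. One would therefore like to know whether a better one-shot design could replace it and, if not, what each further round buys.

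Earlier analyses do not answer this question. Work on sampled losses identifies their bias and calibration [3, 5]. Error-correcting tournaments [6] have a constant regret ratio, but their regret is measured against the Bayes classifier and not against a restricted class. Multi-class boosting [7, 8] reweights incorrect labels under a weak learning condition, and its agnostic version [9] starts from a multi-class weak learner. Pairwise agnostic learners are known for linear classifiers under Gaussian inputs [10]. Lower bounds on the number of rounds are known for binary boosting with a weak learner [11] and for convex optimization [12].

**Contributions.** We study reductions that must compete with the best scorer of an arbitrary class, under an arbitrary distribution.

- Theorem 1 characterizes the guarantees attainable in $R$ rounds, for any bounded loss of the predicted ranking.
- Theorem 2 gives the trade-off between rounds, negatives and top-1 accuracy, with an explicit algorithm. In particular, the pairwise ranking loss of [1] is exactly optimal among one-shot binary reductions, and a second round lowers the factor from $K-1$ to $\Theta(\sqrt K)$.
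- Theorem 3 gives the leading constant of the number of rounds when this number is proportional to $\log K$.

Several ingredients come from elsewhere. Small subsets of a ranking give access to low-degree polynomials of the rank [13], and the quadratic gain from such polynomials is familiar from approximate inclusion–exclusion [14]. Our samplers adapt Horstein's scheme for communication with feedback [15]. Reducing a boosting problem to a game on one example is in the spirit of [8], and revealing one hidden layer per round is in the spirit of [11, 12]. To handle real-valued scores we use a construction of Gravin, Sun and Tang [16].

## 2 A multi-round multi-class to binary reduction strategy

Let $\mathcal D$ be a distribution on $\mathcal X\times[K]$, with $K\ge2$, and let $\mathcal G$ be a class of scorers $g:\mathcal X\to\mathbb R^K$. We identify a score vector with the ranking that it induces, with ties broken by class index. A loss $e(\sigma,y)\in[0,1]$ depends on a ranking $\sigma$ and a class $y$. We write
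$$\mathcal L(g)=\mathbb E_{\mathcal D}\,e(g(x),y),\qquad \mathrm{OPT}=\min_{g\in\mathcal G}\mathcal L(g).$$
Throughout, $\kappa,R\ge1$ are integers and logarithms are natural.

### 2.1 Reductions based on local losses

A function of a score vector is *local* if it is a sum of terms, each depending on at most $\kappa+1$ scores. A function of a ranking is local if it is a sum of terms, each depending on the relative order of at most $\kappa+1$ classes. Sampled softmax with $\kappa$ negatives is local. Sums of pairwise losses are local with $\kappa=1$, however many pairs are sampled.

A *query* is a finite list of points $x_i\in\mathcal X$ and local functions $f_i$. The *oracle* returns some $g\in\mathcal G$ minimizing $\sum_i f_i(g(x_i))$.

**Definition 1.** An *$R$-round reduction* draws examples from $\mathcal D$ and submits $R$ batches of queries. Each batch may depend on the examples, on random coins and on the answers to earlier batches. The reduction has no other access to $\mathcal G$. It outputs an arbitrary, possibly randomized, predictor $\hat h$.

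A pair $\alpha,\beta\ge0$ is *attainable* if, for every $\varepsilon>0$, there are bounds $m(d)<\infty$ and $Q(d)=2^{o(d)}$ and an $R$-round reduction with the following property. For every finite $\mathcal X$, every $\mathcal D$, every class with $|\mathcal G|\le2^d$ and every oracle, it uses at most $m(d)$ examples and $Q(d)$ queries, and
$$\mathbb E\,\mathcal L(\hat h)\le\alpha\,\mathrm{OPT}+\beta+\varepsilon .$$

The doubly-sampled reduction of [1] has $R=1$ and $\kappa=1$ in this sense, because its negatives enter the loss in separate pairs.

The next definition describes a sequence of answers that the reduction cannot distinguish, through local losses, from the best scorer.

**Definition 2.** A *masking process* is a random class $Y$ together with random rankings $\sigma_1,\dots,\sigma_R,\sigma_*$ such that, for every $t\le R$ and every local $\varphi$,
$$\mathbb E[\varphi(\sigma_t)\mid Y,\sigma_{<t}]=\mathbb E[\varphi(\sigma_*)\mid Y,\sigma_{<t}].\tag{1}$$
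Its *Bayes risk* is $\min_h\mathbb E\,e(h(\sigma_1,\dots,\sigma_R),Y)$.

**Theorem 1.** *For every loss $e$ and all $\alpha,\beta\ge0$, the following are equivalent.*

*(a) The pair $(\alpha,\beta)$ is attainable in $R$ rounds.*

*(b) Every masking process has Bayes risk at most $\alpha\,\mathbb E\,e(\sigma_*,Y)+\beta$.*

*(c) There are a randomized decoder $h$ and functions $\psi_t(\sigma;y,\sigma_{<t})$, local in $\sigma$, such that for all $y,\sigma_1,\dots,\sigma_R,\sigma_*$,*
$$\mathbb E_h\,e(h(\sigma_1,\dots,\sigma_R),y)\le\alpha\,e(\sigma_*,y)+\beta+\sum_{t=1}^R\big[\psi_t(\sigma_t;y,\sigma_{<t})-\psi_t(\sigma_*;y,\sigma_{<t})\big].\tag{2}$$

*In that case one query per round suffices, with $\lceil dM^2/\varepsilon^2\rceil$ examples per round, where $M=\sum_t(\max\psi_t-\min\psi_t)$.*

Condition (c) is a finite linear program in which neither $\mathcal G$ nor $\mathcal D$ appears. The main step of the proof, given in the appendix, builds from a masking process a class on which exact minimization uncovers only one ranking of the process per round.

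### 2.2 Adaptive Sampling with Candidate Selection

From now on $e$ is the top-1 error, equal to $1$ unless $y$ is ranked first. Let $\alpha^*(K,\kappa,R)$ be the least $\alpha$ such that $(\alpha,0)$ is attainable.

For weights $w$ on the classes, let $u_w(\sigma,y)$ be the total weight of the classes that $\sigma$ ranks above $y$. Let $\mathcal P_\kappa$ be the set of polynomials $P$ of degree at most $\kappa$ with $P(0)=0$ and $0\le P\le1$ on $[0,1]$. Expanding the powers of $u_w$ shows that $P(u_w(\sigma,y))$ is local in $\sigma$. We use
$$P_\circ(\sin^2\phi)=1-\Big(\frac{\sin(\kappa+1)\phi}{(\kappa+1)\sin\phi}\Big)^2,\qquad s(u)=\min(1,\kappa^2u).$$
The algorithm has one parameter $\lambda>0$, which must make $\gamma$ positive in
$$Z=\frac1{\lambda\kappa^2}+e^{-\lambda},\qquad\gamma=\frac1\lambda\Big(\log\frac1Z-\frac{\log K}R\Big).\tag{3}$$

> **Algorithm 1.** All weights are functions of the input $x$. Start with $w_1$ uniform on $[K]$.
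>
> 1. For $t=1,\dots,R-1$, let $g_t$ minimize the average of $P_\circ(u_{w_t}(g(x),y))$ over fresh examples. Define the probability vector
> $$w_{t+1}(k)\propto w_t(k)\exp\big(-\lambda\,s(u_{w_t}(g_t(x),k)+w_t(k))\big).$$
> 2. Put $\bar w=\frac1R\sum_{t\le R}w_t$. Let $g_R$ minimize the average of $P_\circ(u_{\bar w}(g(x),y))$ over fresh examples.
> 3. Among the candidates $\{k:\bar w(k)\ge\gamma/(2\kappa^2)\}$, predict the one that $g_R(x)$ ranks highest. If there is none, predict any class.

For $\kappa=1$ we have $P_\circ(u)=u$. Each round is then the binary problem of [1], with the negatives drawn from the current weights.

**Theorem 2.** *We have $\alpha^*(K,1,1)=K-1$. For all $K,\kappa,R$,*
$$\frac{K^{1/R}}{36\,\kappa^2}\ \le\ \alpha^*(K,\kappa,R)\ \le\ 240\Big(\frac{K^{1/R}}{\kappa^2}+\log2\kappa\Big).$$
*Moreover, $\alpha^*\le800$ whenever $R\ge\log K/\log2\kappa$. Algorithm 1 attains both of these upper bounds, with $\lceil d\alpha^2/\varepsilon^2\rceil$ examples per round for the factor $\alpha$.*

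### 2.3 The Capacity of a Round

Write $q\equiv_\kappa\mu$ if two probability distributions on $[0,1]$ have the same moments up to order $\kappa$. For $c>0$ define
$$\eta_\kappa(c)=\inf\Big\{1-\mu(\{0\}):\ q\equiv_\kappa\mu,\ q\text{ a density},\ \int_0^1q\log q\le c\Big\}.$$
Here $\mu$ is the law of the normalized rank of the true class under the best scorer. The density $q$ is a law that local losses cannot tell from $\mu$, and which reveals at most $c$ nats about the class.

**Theorem 3.** *Fix $\kappa$ and $c\in(0,\infty)$. If $K,R\to\infty$ with $(\log K)/R\to c$, then*
$$\alpha^*(K,\kappa,R)\longrightarrow\frac1{\eta_\kappa(c)}.$$
*Furthermore, for every $b\in(0,1)$, we have $\eta_\kappa(2b\log\kappa)\to1-b$ as $\kappa\to\infty$.*

The upper bound refines Algorithm 1. Classes that become likely are moved to a pool, where they compete with each other while the search continues among the rest.

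## 3 Results

Table 1 collects the consequences for the top-1 error. The constants hidden in the table are universal.

| Rounds $R$ | Negatives per loss term | Best factor $\alpha^*$ |
|---|---|---|
| $1$ | $1$ | $K-1$ |
| any | $1$ | $\Theta(K^{1/R})$ |
| $K^{1/R}\ge\kappa^2\log2\kappa$ | $\kappa$ | $\Theta(K^{1/R}/\kappa^2)$ |
| $R\ge\log K/\log2\kappa$ | $\kappa$ | $\Theta(1)$ |
| $R\sim(\log K)/c$ | fixed $\kappa$ | $1/\eta_\kappa(c)+o(1)$ |

*Table 1: The optimal approximation factor.*

**Rounds against negatives.** By Theorem 2, a fixed factor $\alpha\ge800$ takes $\Theta(1+\log K/\log2\kappa)$ rounds. Theorem 3 supplies the constant. Letting first $K$ and then $\kappa$ grow, any fixed factor $\alpha>1$ takes
$$R\sim\frac{\alpha}{\alpha-1}\cdot\frac{\log K}{2\log\kappa}$$
rounds. The same theorem gives $\eta_\kappa(2\log\kappa)\to0$, so the term $\log2\kappa$ in Theorem 2 cannot be replaced by a constant.

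**Binary reductions.** For $\kappa=1$ only the mean is matched, and the optimal $q$ is proportional to $e^{-\lambda u}$. The limit curve is
$$\frac1\alpha=\frac1\lambda-\frac1{e^\lambda-1},\qquad c=\log\frac\lambda{1-e^{-\lambda}}-\frac\lambda\alpha,\qquad\lambda>0.$$
For large $K$, a factor $10$ takes about $0.77\log K$ rounds and a factor $3$ about $5.8\log K$ rounds.

**Sampling the negatives.** The losses in Algorithm 1 need not be expanded. If $P(u)=\sum_ja_ju^j$, draw $\kappa$ independent negatives from $w$ and use
$$\sum_ja_j\mathbb 1[\text{the first }j\text{ negatives all outrank }y].$$
This estimate is unbiased, and it increases the number of examples by a factor depending only on $\kappa$.

**Scope.** The lower bounds are worst-case statements about black-box access, with $d$ large in terms of $K$ and $R$. They do not exclude better guarantees for a particular class or distribution. The upper bounds count oracle calls, not the cost of each minimization.

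## 4 Conclusion

Sampling negatives once is enough for the pairwise ranking loss, but it costs a factor $K-1$ in top-1 error, and no one-shot black-box binary reduction does better. With $R$ rounds of mining, $K$ is replaced by $K^{1/R}$. Using $\kappa$ negatives in each loss term divides this by $\kappa^2$, until the factor is of order $\log2\kappa$. It remains to be seen how much of this trade-off persists for specific classes, such as linear scorers, under computational assumptions.

## A Theory Part

### A.1 Technical Lemmas

We use Markov's inequality for polynomials: $\|P'\|_\infty\le2\kappa^2\|P\|_\infty$ on $[0,1]$ when $\deg P\le\kappa$.

We also use Lemma 2.4 of [16]. For every $\delta>0$ there are an integer $J$ and a random sequence $z_1>\dots>z_K$ in $[J]$ such that any two subsequences with the same length, taken at fixed positions, have laws within total variation distance $\delta$. Our first lemma turns this approximate property into an exact one.

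**Lemma 1.** *For every $\xi>0$ there are a finite set $\Omega\subset\mathbb R^K$ and, for each ranking $\sigma$, a distribution $\Gamma(\sigma)$ with full support on $\Omega$ such that:*

*(i) a draw from $\Gamma(\sigma)$ induces $\sigma$ with probability at least $1-\xi$;*

*(ii) for every $E\subseteq[K]$, the marginal of $\Gamma(\sigma)$ on $E$ depends only on the order $\sigma|_E$.*

*Proof.* Let $\Omega=\{0,\dots,J\}^K$. Let $\Gamma_0(\sigma)$ be the law of the vector that gives the score $z_i$ to the class in position $i$. For a measure $\nu$ on $\Omega$, let $\nu^A$ be its image when the coordinates outside $A$ are set to zero, and put
$$D_C\nu=\sum_{A\subseteq C}(-1)^{|C\setminus A|}\nu^A.$$
Möbius inversion gives $\sum_CD_C\nu=\nu$. The marginal of $D_C\nu$ on $E$ vanishes unless $C\subseteq E$, since for $i\in C\setminus E$ the terms that differ only in $i$ cancel.

Let $\sigma^C$ list $C$ first, in the order $\sigma|_C$, and then the other classes by index. Define the signed measure
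$$\Gamma_1(\sigma)=\sum_CD_C\Gamma_0(\sigma^C).$$
It satisfies (ii) and has total mass one. For $A\subseteq C$ the rankings $\sigma$ and $\sigma^C$ agree on $A$, so $\|\Gamma_0(\sigma^C)^A-\Gamma_0(\sigma)^A\|_1\le2\delta$. Hence $\|\Gamma_1(\sigma)-\Gamma_0(\sigma)\|_1\le2\cdot3^K\delta$.

Now put
$$\omega=\delta\,\mathrm{Unif}(\Omega)+\sum_{\sigma'}|\Gamma_1(\sigma')-\Gamma_0(\sigma')|,\qquad\Gamma(\sigma)=\frac{\Gamma_1(\sigma)+\omega}{1+\|\omega\|_1}.$$
This is a distribution with full support, and it satisfies (ii). It dominates $\Gamma_0(\sigma)/(1+\|\omega\|_1)$, which gives (i) for small $\delta$. ∎

The next lemma says that many noisy copies of one function hide any other function with the same means. The truncation in its proof follows an idea of [17].

**Lemma 2.** *Let $\mathcal X$ and $\Omega$ be finite, and let $F(g)=\sum_xf_x(g(x))$ for fixed functions $f_x:\Omega\to\mathbb R$. Let $(\rho_x)$ be independent random distributions on $\Omega$, all of whose masses are at least $p>0$. Given these, draw all $g_i(x)\sim\rho_x$ independently, for $i\le N$. Let $g'$ have independent coordinates, with $\mathbb Ef_x(g'(x))=\mathbb Ef_x(g_1(x))$ for all $x$. Then, whatever the dependence between $g'$ and the $g_i$,*
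$$\mathbb P\big(F(g')<\min_iF(g_i)\big)\le3N^{-p^3/9}.$$

*Proof.* Put $\Lambda=\frac p2\log N$ and $\epsilon=e^{-2p^2\Lambda/9}=N^{-p^3/9}$. We may assume $\epsilon\le1/3$ and $\min f_x=0$. Let $a_x=\max f_x$. An event of probability at least $\frac49N^{-1/2}$ is missed by $N$ independent trials with probability at most $e^{-4\sqrt N/9}\le\epsilon$.

If at most $\Lambda$ of the $a_x$ are nonzero, then $F(g_i)=0$ with conditional probability at least $p^\Lambda\ge N^{-1/2}$, and we are done.

Otherwise choose $\tau>0$ so that the numbers $b_x=\min(1,a_x/\tau)$ satisfy $\sum b_x^2=\Lambda$. Let $\tilde f_x=f_x/\max(a_x,\tau)$, which has minimum $0$ and maximum $b_x$, and let $\tilde F$ be the corresponding sum. Then $F\ge\tau\tilde F$, with equality at every $g$ such that $f_x(g(x))=0$ whenever $b_x=1$.

Let $M=\mathbb E\tilde F(g')=\mathbb E\tilde F(g_1)$. By Hoeffding's inequality, outside an event of probability $2\epsilon$,
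$$\tilde F(g')\ge M-p\Lambda/3\qquad\text{and}\qquad\sum_x\mathbb E_{\rho_x}\tilde f_x\le M+p\Lambda/3.\tag{4}$$
Fix $(\rho_x)$ satisfying the second inequality. Let $H$ be the set of $g$ with $F(g)\le\tau(M-p\Lambda/3)$. Put $\rho'_x=(1-b_x)\rho_x+b_x\delta_{v_x}$, where $f_x(v_x)=0$, and let $\rho,\rho'$ be the product measures.

Under $\rho'$ we have $F=\tau\tilde F$ almost surely. Since $\mathbb E_{\rho_x}\tilde f_x\ge pb_x$, the mean of $\tilde F$ under $\rho'$ is at most $M-2p\Lambda/3$. Hoeffding's inequality gives $\rho'(H)\ge1-\epsilon\ge2/3$. Also $\chi^2(\rho'_x\|\rho_x)\le b_x^2/p$, so by Cauchy–Schwarz
$$\rho(H)\ge\rho'(H)^2e^{-\Lambda/p}\ge\tfrac49N^{-1/2}.$$
Thus some $g_i$ lies in $H$, except with conditional probability $\epsilon$. The first inequality of (4) then gives $F(g_i)\le F(g')$. ∎

**Lemma 3.** *We have $P_\circ\in\mathcal P_\kappa$, and $P_\circ(u)\ge\dfrac{\kappa^2u}{10+\kappa^2u}\ge\dfrac{s(u)}{11}$ on $[0,1]$.*

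*Proof.* Let $n=\kappa+1$ and $u=\sin^2\phi$. The function $(\sin n\phi/\sin\phi)^2$ is an even polynomial of degree $2\kappa$ in $\cos\phi$. So $P_\circ$ has degree $\kappa$, with $P_\circ(0)=0$ and $P_\circ\le1$. The identity $n^2\csc^2n\phi=\sum_{j=0}^{n-1}\csc^2(\phi+j\pi/n)$ gives, when $\sin n\phi\ne0$,
$$\frac1{1-P_\circ(u)}=1+u\sum_{j=1}^{n-1}\csc^2(\phi+j\pi/n).$$
Two of the $n$ angles lie within $\pi/n$ of a multiple of $\pi$, and one of these has $j\ge1$. The sum is therefore at least $n^2/\pi^2\ge\kappa^2/10$. The remaining values of $\phi$ follow by continuity. ∎

**Lemma 4.** *If $0<\delta\kappa^2\le1$, there are $q\equiv_\kappa\mu$ with $q$ a density, $q\le9/\delta$ and $\mu(\{0\})\ge1-\delta\kappa^2$.*

*Proof.* For $\deg P\le\kappa$ let $T(P)=P(0)-\frac1\delta\int_0^\delta P$. By Markov's inequality, $|T(P)|\le\delta\kappa^2\|P\|_\infty$. By the same inequality, $|P|\ge\|P\|_\infty/2$ on some interval of length $1/(4\kappa^2)$.

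Let $\Phi$ be the set of functions $f$ on $[0,1]$ with $\|f\|_1\le2\delta\kappa^2$ and $\|f\|_\infty\le8\delta\kappa^4$. A multiple of the indicator of that interval shows that $\max_{f\in\Phi}\int fP\ge T(P)$ for every $P$. The moment vectors of $\Phi$ form a compact convex set. By separation, a single $f\in\Phi$ satisfies $\int fP=T(P)$ for all $P$.

Taking $P=1$ gives $\int f^+=\int f^-=:a\le\delta\kappa^2$. The distributions
$$q=\frac{\delta^{-1}\mathbb 1_{[0,\delta]}+f^+}{1+a},\qquad\mu=\frac{\delta_0+f^-\,du}{1+a}$$
have the required properties, since $8\delta\kappa^4\le8/\delta$. ∎

**Lemma 5.** *Let $q\equiv_\kappa\mu$ with $q$ a density, and let $U_1,\dots,U_R$ be independent with density $q$. For every $A>0$,*
$$\alpha^*(K,\kappa,R)\,\big(1-\mu(\{0\})\big)\ge\mathbb P\Big(\prod_tq(U_t)\le A\Big)-\frac AK.$$

*Proof.* Let $Y$ be uniform. Given $Y$, draw independent variables $U_{k,t}$ for $k\in[K]$ and $t\in\{1,\dots,R,*\}$. They are uniform on $[0,1]$ for $k\ne Y$, while $U_{Y,t}\sim q$ for $t\le R$ and $U_{Y,*}\sim\mu$. Let $\sigma_t$ sort the classes by increasing $U_{k,t}$.

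Given $Y$ and $U_{Y,t}=u$, the probability of any order on at most $\kappa+1$ classes is a polynomial in $u$ of degree at most $\kappa$. The rankings are independent given $Y$, so (1) holds. Also $\mathbb E\,e(\sigma_*,Y)\le1-\mu(\{0\})$.

Given $Y=y$, the array $(U_{k,t})_{t\le R}$ has density $\prod_tq(U_{y,t})$ on the unit cube. The decision regions of a decoder partition this cube. So the probability that the decoder is correct and that this density is at most $A$ does not exceed $A/K$. Now apply Theorem 1(b), whose proof uses only Lemmas 1 and 2. ∎

**Lemma 6.** *The function $\eta_\kappa$ is positive and continuous on $(0,\infty)$, and*
$$\eta_\kappa(c)=\sup_{P\in\mathcal P_\kappa,\ \lambda>0}\ \frac1\lambda\Big(-\log\int_0^1e^{-\lambda P}-c\Big).$$

*Proof.* Mixing feasible pairs shows that $\eta_\kappa$ is convex, hence continuous. For a feasible pair and $P\in\mathcal P_\kappa$, we have $1-\mu(\{0\})\ge\mathbb E_\mu P=\mathbb E_qP$. The Gibbs formula
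$$\min_q\Big(\lambda\mathbb E_qP+\int q\log q\Big)=-\log\int e^{-\lambda P}$$
then proves "$\ge$". Taking $P(u)=u$ and $\lambda>e^c$ proves positivity.

Conversely, let $0<\eta<\eta_\kappa(c)$. Consider the moment vectors, of orders $1$ to $\kappa$, of the measures with $\mu(\{0\})\ge1-\eta$, and those of the densities with $\int q\log q\le c$. These two convex sets are disjoint. So some nonzero $P$ of degree at most $\kappa$, with $P(0)=0$, satisfies $\mathbb E_qP\ge\eta\max P$ for all such $q$. The uniform density shows that $\max P>0$, and we normalize $\max P=1$.

The uniform density is strictly feasible, so the minimization of $\mathbb E_qP$ under the entropy constraint has a Lagrange multiplier. It is nonzero because $\min P\le0<\eta$. Calling it $1/\lambda$, the Gibbs formula gives
$$\frac1\lambda\Big(-\log\int e^{-\lambda P}-c\Big)\ge\eta.$$

It remains to make $P$ nonnegative. Let $P(u_0)=\min P=-a$. On one of the intervals $[0,u_0]$ and $[u_0,1]$, of positive length, the average of $e^{-\lambda P}$ is at most its average on $[0,1]$. Map this interval affinely onto $[0,1]$, sending $u_0$ to $0$. Then replace $P$ by $(P+a)/(1+a)\ge P$. The result lies in $\mathcal P_\kappa$, and the integral has not increased. ∎

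### A.2 Proofs

**Proof of Theorem 1.**

*(c) implies (a).* In round $t$, draw $n$ fresh examples and let $g_t$ minimize
$$\sum_i\psi_t\big(g(x_i);y_i,g_1(x_i),\dots,g_{t-1}(x_i)\big).$$
Output $h(g_1(x),\dots,g_R(x))$. Let $g_*$ attain $\mathrm{OPT}$, and condition on the earlier rounds. By Hoeffding's maximal inequality, the population objective of $g_t$ exceeds that of $g_*$ by at most $(\max\psi_t-\min\psi_t)\sqrt{d/n}$ in expectation. Taking expectations in (2) with $\sigma_*=g_*(x)$ gives
$$\mathbb E\,\mathcal L(\hat h)\le\alpha\,\mathrm{OPT}+\beta+M\sqrt{d/n}.$$

*(b) implies (c).* Let $\mathcal U$ be the linear space of all sums that can appear as the last term of (2). The masking processes are exactly the laws of $(Y,\sigma_1,\dots,\sigma_R,\sigma_*)$ under which every member of $\mathcal U$ has mean zero. They form a nonempty polytope.

By (b) and the minimax theorem, there is one randomized decoder $h$ for which
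$$\Delta=\mathbb E_h\,e(h(\sigma_1,\dots,\sigma_R),y)-\alpha\,e(\sigma_*,y)-\beta$$
has nonpositive mean under all masking processes. By linear programming duality, the largest of these means equals $\min_{U\in\mathcal U}\max(\Delta-U)$. So $\Delta\le U$ pointwise for some $U\in\mathcal U$, which is (2).

*(a) implies (b).* Fix a masking process with Bayes risk $B$, and write $\sigma_{R+1}=\sigma_*$. Fix $\varepsilon,\xi\in(0,1)$ and a reduction as in Definition 1, with bounds $m$ and $Q\ge1$. Take $\Gamma$ from Lemma 1, and let $p>0$ be its smallest mass.

We build a random instance. Let $|\mathcal X|\ge m/\xi$. At each $x$, draw an independent copy $(Y(x),\sigma_1(x),\dots,\sigma_{R+1}(x))$ of the process. Let $\mathcal D$ be uniform on the pairs $(x,Y(x))$. Set
$$N_{R+1}=1,\qquad N_t=\big\lceil(3QRN_{t+1}/\xi)^{9/p^3}\big\rceil .$$
The class $\mathcal G$ has $R+1$ layers. Layer $t$ consists of $N_t$ functions, whose values $g(x)\sim\Gamma(\sigma_t(x))$ are all drawn independently given the processes. Since $\log|\mathcal G|=O(\log2Q)=o(d)$, we have $|\mathcal G|\le2^d$ for large $d$. List $\mathcal G$ layer by layer, and let the oracle return the first minimizer.

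Consider an *ideal run*, with the same examples, coins and budget, in which the queries of round $t$ are minimized over the first $t$ layers only. Condition on the examples, the coins, all $Y(x)$, all $\sigma_{<t}(x)$ and the first $t-1$ layers. This fixes the queries of round $t$, and it preserves independence across $x$.

By Lemma 1(ii), if $f$ is local then so is $\sigma\mapsto\mathbb E_{\Gamma(\sigma)}f$. By (1) and the tower property, for every local $\varphi$ and every $t'>t$,
$$\mathbb E[\varphi(\sigma_{t'})\mid Y,\sigma_{<t}]=\mathbb E[\varphi(\sigma_*)\mid Y,\sigma_{<t}]=\mathbb E[\varphi(\sigma_t)\mid Y,\sigma_{<t}].$$
So Lemma 2 applies to each query, with $\rho_x=\Gamma(\sigma_t(x))$ and with $g'$ any of the at most $RN_{t+1}$ functions in later layers. The probability that one of them is strictly better than all of layer $t$ is at most $3RN_{t+1}N_t^{-p^3/9}\le\xi/Q$. The real and ideal runs therefore coincide with probability at least $1-\xi$.

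A test point $x$ is absent from the examples with probability at least $1-\xi$. In that case, given $\sigma_1(x),\dots,\sigma_R(x)$, the label $Y(x)$ is independent of the examples, the coins and the first $R$ layers. These determine the ideal run. Averaging over the instance, we obtain
$$\mathbb E\,\mathcal L(\hat h)\ge B-2\xi.$$
The last layer and Lemma 1(i) give $\mathbb E\,\mathrm{OPT}\le\mathbb E\,e(\sigma_*,Y)+\xi$. Hence
$$B-2\xi\le\alpha\big(\mathbb E\,e(\sigma_*,Y)+\xi\big)+\beta+\varepsilon.$$
Let $\xi$ and $\varepsilon$ tend to zero. ∎

For the top-1 error we use (c) in the following form. Suppose that $\ell_t(\sigma;y,\sigma_{<t})\in[0,1]$ is local in $\sigma$ and vanishes when $\sigma$ ranks $y$ first. Suppose also that, for constants $a_t\ge0$, a decoder satisfies
$$\mathbb P(\text{prediction}\ne y)\le\sum_ta_t\,\ell_t(\sigma_t;y,\sigma_{<t})\quad\text{for all }y,\sigma_1,\dots,\sigma_R.\tag{5}$$
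Since $\ell_t(\sigma_*;y,\sigma_{<t})\le e(\sigma_*,y)$, inequality (2) holds with $\psi_t=a_t\ell_t$, $\alpha=\sum a_t$, $\beta=0$ and $M\le\alpha$.

**Proof of Theorem 2.**

*One binary round.* The ranking loss, which is the number of classes above $y$ divided by $K-1$, satisfies (5) with $a_1=K-1$.

For the converse, let $Y$ be uniform. Let $\sigma_1$ place $Y$ first or second with equal probability. Let $\sigma_*$ place $Y$ last with probability $1/(2(K-1))$, and first otherwise. In both, order the other classes uniformly. Given $Y$, the two rankings have the same pairwise marginals, and the Bayes risk is $1/2$. Theorem 1(b) gives $\alpha^*\ge K-1$.

*Lower bound.* Uniform rankings independent of a uniform $Y$ show that $\alpha^*\ge1$. We may therefore assume that $\delta=18K^{-1/R}$ satisfies $\delta\kappa^2\le1$. Apply Lemmas 4 and 5 with $A=(9/\delta)^R\le K/2$. They give $\alpha^*\delta\kappa^2\ge1/2$, as claimed.

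*Upper bounds.* Fix $y$ and the rankings $\sigma_t=g_t(x)$. Write $u_t=u_{w_t}(\sigma_t,y)$ for $t<R$, and $u_R=u_{\bar w}(\sigma_R,y)$.

The normalizer in step 1 is a right Riemann sum of the nonincreasing function $e^{-\lambda s}$, so it is at most $\int_0^1e^{-\lambda s}\le Z$. Since $s(u+w)\le s(u)+\kappa^2w$,
$$\log w_{t+1}(y)\ge\log w_t(y)+\log(1/Z)-\lambda s(u_t)-\lambda\kappa^2w_t(y).$$
Sum this over $t<R$. Using $w_1(y)=1/K$ and $\log(w_R(y)/Z)\le w_R(y)/Z\le\lambda\kappa^2w_R(y)$, we get
$$\gamma\le\frac1R\sum_{t<R}s(u_t)+\kappa^2\bar w(y).$$

If $y$ is not a candidate, the first term on the right exceeds $\gamma/2$. If $y$ is a candidate but is not predicted, then $u_R\ge\gamma/(2\kappa^2)$, and so $s(u_R)\ge\gamma/2$ because $\gamma\le1$. By Lemma 3,
$$\mathbb 1[\text{prediction}\ne y]\le\frac{22}\gamma\Big(\frac1R\sum_{t<R}P_\circ(u_t)+P_\circ(u_R)\Big).$$
This is (5), and it gives $\alpha^*\le44/\gamma$.

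For $\lambda\ge4\log2\kappa$ we have $e^\lambda\ge\lambda e^{\lambda/2}\ge\lambda\kappa^2$, so $Z\le2/(\lambda\kappa^2)$. The choice
$$\lambda=\max\big(2eK^{1/R}/\kappa^2,\ 4\log2\kappa\big)$$
gives $\gamma\ge1/\lambda$, and hence the first upper bound. If $K^{1/R}\le2\kappa$, the choice $\lambda=8\log2\kappa$ gives
$$\gamma\ge\frac{\log(2\kappa\log2)}{8\log2\kappa}\ge0.058,$$
and hence the second. ∎

**Proof of Theorem 3.**

*Lower bound.* Take $0<c'<c$ and a pair $(q,\mu)$ feasible for $\eta_\kappa(c')$. Apply Lemma 5 with $A=e^{R(c+c')/2}$. Its right side tends to $1$, by the law of large numbers for $\log q(U_t)$. Thus $\liminf\alpha^*\ge1/\eta_\kappa(c')$. Let $c'\uparrow c$ and use Lemma 6.

*Upper bound.* Fix $P\in\mathcal P_\kappa$, $\lambda>0$ and $R\ge4$. Put
$$\theta=R^{-1/2},\qquad\eta_0=\int_0^1P,\qquad\eta_1=-\frac1\lambda\log\int_0^1e^{-\lambda P}.$$
Jensen's inequality gives $\eta_1\le\eta_0$. Markov's inequality, applied to $P-\frac12$, gives $|P'|\le\kappa^2$.

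We define losses $\ell_t(y)$ for all classes at once, from a state that depends only on the earlier rankings. Each class is at first *active*, with weight $W(y)=1/K$. At the start of each round, every active class with $W(y)\ge\theta$ moves permanently to the *pool*, where it receives the weight $V(y)=1$.

*Active classes.* Let $u$ be the total $W$-weight of the active classes that $\sigma_t$ ranks above $y$. Set
$$\ell_t(y)=P(u),\qquad W(y)\leftarrow e^{\lambda\eta_1}\int_u^{u+W(y)}e^{-\lambda P}.$$
The intervals of integration do not overlap, so the total active weight stays at most $1$. At most $1/\theta$ classes therefore enter the pool in each round. Each update multiplies $W(y)$ by at least $\exp(\lambda(\eta_1-\ell_t(y)-\kappa^2\theta))$. If $y$ is active in exactly $n_y$ rounds, it follows that
$$\sum_{t\le n_y}\ell_t(y)\ge n_y\eta_1-\frac{\log K}\lambda-\kappa^2\sqrt R.\tag{6}$$

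*Pooled classes.* Let $U_{(1)}\le\dots\le U_{(r-1)}$ be the order statistics of $r-1$ uniform variables, and let $U_{(0)}=0$. Put $P_r(j)=\mathbb EP(U_{(j)})$. We have
$$\mathbb EU_{(j)}^i=\frac{j(j+1)\cdots(j+i-1)}{r(r+1)\cdots(r+i-1)},$$
so $P_r$ is a polynomial of degree at most $\kappa$. On $\{0,\dots,r-1\}$ it takes values in $[0,1]$, vanishes at $0$ and sums to $(r-1)\eta_0$.

Let $B_v$ be the set of pooled classes with $V\ge v$. Let $j_v(y)$ be the number of its members that $\sigma_t$ ranks above $y$. Set
$$\ell_t(y)=\frac1{V(y)}\int_0^{V(y)}P_{|B_v|}(j_v(y))\,dv.$$
If the pool is nonempty, let $k_t$ be a pooled class of largest weight. Then
$$\sum_yV(y)\ell_t(y)=\eta_0\int_0^{V(k_t)}(|B_v|-1)\,dv=\eta_0\sum_{y\ne k_t}V(y).$$
Put $\Delta_t(y)=\eta_0\mathbb 1[y\ne k_t]-\ell_t(y)\in[-1,1]$, and update $V(y)\leftarrow V(y)(1+\theta\Delta_t(y))$, as in [18]. By the last identity, this preserves the total weight of the pool, which is therefore never more than $R/\theta$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, every class satisfies
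$$\sum_{t>n_y}\Delta_t(y)\le\frac{\log(R/\theta)}\theta+\theta R=\sqrt R\,\big(\tfrac32\log R+1\big)=:\rho.\tag{7}$$

*Decoding.* Let $L(y)=\sum_t\ell_t(y)$. Take any set $S$ of at least two classes, and let $y_1$ minimize $n_y$ over $S$. In each round, at most one pooled member of $S$ equals $k_t$. Moreover, $y_1$ is pooled whenever any member of $S$ is. So (7) gives
$$\sum_{y\in S}\sum_{t>n_y}\ell_t(y)\ge\eta_0\sum_{y\in S\setminus\{y_1\}}(R-n_y)-|S|\rho.$$
Add (6) for each $y\in S\setminus\{y_1\}$, and drop the nonnegative active losses of $y_1$. Using $\eta_0\ge\eta_1$ and $|S|\le2(|S|-1)$, we obtain
$$\sum_{y\in S}L(y)\ge(|S|-1)R\eta',\qquad\eta'=\eta_1-\frac{\log K}{\lambda R}-\frac{\kappa^2+3\log R+2}{\sqrt R}.$$

Suppose that $\eta'>0$, and take $S=\{y:L(y)<R\eta'\}$. The numbers $1-L(y)/(R\eta')$ for $y\in S$ then sum to at most one. This also holds, trivially, if $|S|\le1$. Let the decoder predict each $y\in S$ with at least this probability.

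All the losses above are local, lie in $[0,1]$ and vanish when $y$ is first. So (5) holds with $a_t=1/(R\eta')$, and $\alpha^*\le1/\eta'$. Letting $K,R\to\infty$ and optimizing over $(P,\lambda)$ by Lemma 6 gives $\limsup\alpha^*\le1/\eta_\kappa(c)$.

*Many negatives.* Fix $\xi\in(0,1)$ and $0<b'<b$. Take $(q,\mu)$ from Lemma 4 with $\delta=\xi/\kappa^2$. Mix each of them, with weight $b'$, with the uniform distribution. By convexity, the entropy term of the mixed density is at most $b'\log(9\kappa^2/\xi)$, which is below $2b\log\kappa$ for large $\kappa$. Hence
$$\limsup_\kappa\eta_\kappa(2b\log\kappa)\le1-b'(1-\xi).$$

In the other direction, Lemma 3 gives $P_\circ(u)\ge1-\xi$ for $u\ge10/(\xi\kappa^2)$. With $\lambda=2\log\kappa/(1-\xi)$, this yields $\int e^{-\lambda P_\circ}\le(10/\xi+1)/\kappa^2$. By Lemma 6,
$$\liminf_\kappa\eta_\kappa(2b\log\kappa)\ge(1-\xi)(1-b).$$
Let $\xi\downarrow0$ and $b'\uparrow b$. ∎
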